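# Strong Duality for Nested Distributionally Robust Optimization via Two-Point Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

Nested distributionally robust optimization (DRO), introduced by Huang, Lei and Shi (2026), places a pessimistic optimal-transport layer inside an optimistic $\phi$-divergence layer. Their main theorem replaces both layers by three scalar dual variables. Existing routes to this theorem use a separate duality result for each layer, and these results rest on minimax or biconjugation theorems and on measurable selection. We give a self-contained proof from two short lemmas that serve both layers. The first produces a Lagrange multiplier by mixing two measures. The second moves an infimum inside an expectation by choosing the best of finitely many candidates. The proof covers every nominal distribution and every divergence allowed in the original statement, including divergences that permit singular mass.

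## 1. Introduction

DRO evaluates a model over a set of distributions, and duality is what makes this evaluation computable. The two most common sets are optimal transport (OT) balls and $\phi$-divergence balls. Huang et al. (2026) compose them: a learner reweights the data within a divergence ball, and an adversary then transports the result. Their Theorem 3.1 is a strong dual for this problem, from which they derive their training objective and their generalization bound.

The published proof is brief because it imports its difficult steps. The inner layer uses a sup–inf exchange over measures and Proposition 1 of Sinha et al. (2017). The outer layer is a Lagrangian calculation with densities, and Theorem 5.3 of Rahimian & Mehrotra (2019) is cited for the resulting dual and its feasible set. Shorter proofs of the imported results exist, but they too call on general theorems of convex and variational analysis. We show that the nested dual needs none of these theorems.

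### 1.1. Contributions

We prove Theorem 3.1 of Huang et al. (2026) with no additional hypothesis. The simplification has three parts.

(i) One explicit formula, an infimum of ratios, supplies all three multipliers. We remove the constraints one at a time, so we only ever mix two measures. No value function, separation theorem or topology on measures is needed.

(ii) We test the Lagrangians only on finite-valued transport maps, finite-valued densities and point masses. Monotone convergence therefore replaces measurable selection.

(iii) We obtain the dual feasible set by adding a point mass to the nominal distribution. This accounts for singular mass without any duality theory for integral functionals.

### 1.2. Related Works

**Duality for OT Balls.** Blanchet & Murthy (2019) use Fenchel duality in infinite dimensions. Gao & Kleywegt (2023) construct nearly worst-case distributions from the optimality conditions of the dual. The simplest proof we know, and the closest to ours, is by Zhang et al. (2024). They show that the worst-case loss is concave in the radius, apply the Legendre transform twice, and invoke an interchangeability principle. For general costs on Polish spaces, they obtain that principle from measurable projection and selection theorems. We keep their division into a scalar convexity step and an interchange step. Their theorem also allows unbounded and merely measurable data, and our shortcut for the interchange relies on the continuity assumed by Huang et al.

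**Duality for Divergence Balls.** Ben-Tal et al. (2013) treat finite sample spaces. Shapiro (2017) and Dommel & Pichler (2020) treat densities, using Lagrangian duality in a function space and an interchange theorem such as Theorem 14.60 of Rockafellar & Wets (1998). Kuhn et al. (2025, Section 4) include singular mass by computing the biconjugate of a perturbation function. Combining their result with that of Zhang et al. is the shortest earlier route to the nested dual that we know. Blanchet et al. (2023) and Chen & Roth (2026) embed both kinds of ball in transport problems with conditional moment constraints, a broader setting with function-valued multipliers.

**Origins of the Two Lemmas.** Both lemmas are classical devices. Lemma A.1 is the slope comparison in the one-step proof of the Hahn–Banach theorem (Rudin, 1991, Theorem 3.2). Lemma A.2 is the monotone approximation found inside proofs of interchange rules (see Bùi & Combettes, 2023). Our contribution is the short argument that derives the whole theorem from these two devices.

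## 2. Preliminaries

Throughout, $\mathcal Z$ is a compact metric space and all measures are Borel. The nominal distribution $\mathbb P_0$ is arbitrary, and $0\cdot\infty=0$.

### 2.1. Optimal Transport

For a cost $c:\mathcal Z\times\mathcal Z\to\mathbb R_+$, let

$$W_c(\mathbb Q,\mathbb P)\triangleq\inf_{\pi\in\Pi(\mathbb Q,\mathbb P)}\mathbb E_{\pi}[c(z',z)],$$

where $\Pi(\mathbb Q,\mathbb P)$ consists of the laws of pairs $(z',z)$ with $z'\sim\mathbb Q$ and $z\sim\mathbb P$.

### 2.2. $\phi$-Divergences and Their Conjugates

Fix a lower semicontinuous convex function $\phi:\mathbb R\to\mathbb R\cup\{+\infty\}$ that vanishes at $1$, and put

$$T\triangleq\{t\ge0:\phi(t)<\infty\},\qquad \kappa\triangleq\lim_{t\to\infty}\frac{\phi(t)}t,\qquad \phi^*(s)\triangleq\sup_{t\in T}\{st-\phi(t)\}.$$

A finite nonnegative measure with Lebesgue decomposition $\mathbb Q=L\,\mathbb P_0+\mathbb Q^\perp$ has divergence

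$$D(\mathbb Q)\triangleq\mathbb E_{\mathbb P_0}[\phi(L)]+\kappa\,\mathbb Q^\perp(\mathcal Z).$$

On probability measures this is the divergence $\mathcal D_\phi(\mathbb Q\|\mathbb P_0)$ of Huang et al., whose convention $0\phi(a/0)=a\kappa$ gives the second term. The functional $D$ is convex because $L$ and $\mathbb Q^\perp$ depend linearly on $\mathbb Q$. We use three immediate consequences of the convexity of $\phi$.

**(F1)** For $u>0$ we have $\phi(1+u)\le\kappa u$, since the chord slope $\phi(1+u)/u$ increases to $\kappa\in(-\infty,\infty]$.

**(F2)** There are reals $\alpha,\beta$ with $D(\mathbb Q)\ge\alpha\,\mathbb Q(\mathcal Z)-\beta$ for all $\mathbb Q$. Indeed, choose a line $\alpha t-\beta$ below $\phi$ on $[0,\infty)$: a supporting line at an interior point of $T$, or the zero line if $T=\{1\}$. Integrate, and use $\alpha\le\kappa$.

**(F3)** The supremum defining $\phi^*$ may be restricted to rational $t\in T$. Indeed, if rationals $r$ between $1$ and $t\in T\setminus\{1\}$ tend to $t$, then $\phi(r)\le\frac{r-1}{t-1}\phi(t)\to\phi(t)$.

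## 3. The Dual of Nested DRO

We state the theorem and then explain how the proof works.

### 3.1. The Objective and Its Dual

For losses $f_\theta$ indexed by $\theta\in\Theta$, the nested objective is

$$V_\phi(\mathbb P_0;\rho,\epsilon)\triangleq\inf_{\theta\in\Theta}\ \inf_{\mathbb P_D:\,D(\mathbb P_D)\le\epsilon}\ \sup_{\mathbb P_W:\,W_c(\mathbb P_W,\mathbb P_D)\le\rho}\mathbb E_{\mathbb P_W}[f_\theta],\tag{1}$$

where $\mathbb P_D$ and $\mathbb P_W$ are probability measures.

**Theorem 3.1** (Huang et al., 2026). *Let $\mathcal Z$ be compact. Suppose that each $f_\theta:\mathcal Z\to\mathbb R_+$ is continuous, and that $c:\mathcal Z\times\mathcal Z\to\mathbb R_+$ is continuous and vanishes exactly on the diagonal. Define*

$$\psi_{\theta,\lambda}(z)\triangleq\sup_{z'\in\mathcal Z}\{f_\theta(z')-\lambda c(z',z)\},$$

$$\Lambda_{\phi,h}\triangleq\{(\eta,\mu)\in\mathbb R_+\times\mathbb R:\ \mu-h(z)-\eta\kappa\le0\ \text{ for all }z\in\mathcal Z\}.$$

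*For every $\mathbb P_0$ and all $\rho,\epsilon>0$,*

$$V_\phi(\mathbb P_0;\rho,\epsilon)=\inf_{\theta\in\Theta,\,\lambda\ge0}\ \sup_{(\eta,\mu)\in\Lambda_{\phi,\psi_{\theta,\lambda}}}\left\{\lambda\rho+\mu-\eta\epsilon-\eta\,\mathbb E_{\mathbb P_0}\!\left[\phi^*\!\left(\frac{\mu-\psi_{\theta,\lambda}}{\eta}\right)\right]\right\}.\tag{2}$$

The complete proof is in Appendix A. As in the original, $0\phi^*(a/0)$ means $0$ for $a\le0$ and $+\infty$ for $a>0$. Taking $\mathcal Z$ to be metric is no restriction. The hypothesis on $c$ makes the diagonal a closed $G_\delta$ set, and a compact space with such a diagonal is metrizable (Šneĭder, 1945).

### 3.2. Mechanism of the Proof

**Multipliers from Mixtures.** Suppose that one measure underspends a budget and another overspends it. A suitable mixture of the two is feasible, so it cannot beat the optimal value. Hence the gain per unit of overspending never exceeds the loss per unit of underspending. Any number that separates these two families of rates is a Lagrange multiplier. We apply this to the transport budget to get $\lambda$, to the divergence budget to get $\eta$, and to the total mass to get $\mu$.

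**The Feasible Set from Point Masses.** Once the total mass has a price, the Lagrangian may be evaluated at $\mathbb P_0+s\delta_z$ whenever $\kappa<\infty$. Letting $s\to\infty$ gives the constraint in $\Lambda_{\phi,h}$ at the point $z$. Densities alone cannot give this constraint at every $z$, and they can even give the wrong value. For example, take $\mathcal Z=\{0,1\}$, $\mathbb P_0=\delta_1$, $h(z)=z$, $\phi(t)=|t-1|/2$ and $\epsilon<1$. The least value of $\mathbb E_{\mathbb Q}[h]$ over the ball is $1-\epsilon$, while the only distribution with a density gives $1$.

*Remark 3.2 (Label-Preserving Costs).* Huang et al. work in practice with the cost $c_{\mathcal X}(x',x)+\infty\cdot\mathbf 1\{y'\ne y\}$ on $\mathcal Z=\mathcal X\times\mathcal Y$, which is not real-valued. Our proof also covers this cost when $c_{\mathcal X}\ge0$ is continuous and zero on the diagonal, with $\psi_{\theta,\lambda}(x,y)$ read as a supremum over $x'$ only. In Step 1, restrict to couplings with $y'=y$ and replace the candidate $z_n$ by $(x_n,y)$, where $(x_n)$ is dense in $\mathcal X$.

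## 4. Conclusion

The strong dual of nested DRO follows from mixing two measures and choosing among finitely many candidates. The same two operations handle both layers. They also show where the hypotheses enter: continuity and compactness make the inner supremum bounded and countable, while the outer layer needs only a bounded measurable loss.

## A. Proof of Theorem 3.1

We prove the two lemmas and then apply them to each layer in turn.

**Lemma A.1** (Mixing). *Let $a,b$ be real-valued convex functions on a convex set $K$.*

*(i) If $b$ takes a negative value and $a\ge0$ wherever $b\le0$, then $a+\lambda b\ge0$ on $K$ for some $\lambda\ge0$.*

*(ii) If $b$ is affine and takes both signs, and $a\ge0$ wherever $b=0$, then $a+\lambda b\ge0$ on $K$ for some $\lambda\in\mathbb R$.*

*Proof.* Set

$$\lambda\triangleq\inf_{x:\,b(x)<0}\frac{a(x)}{|b(x)|}.$$

Given $b(x)<0<b(y)$, let $w$ be the mixture of $x$ and $y$ with weights proportional to $1/|b(x)|$ and $1/b(y)$. Then $b(w)\le0$, with equality if $b$ is affine. So $a(w)\ge0$, and convexity gives $a(x)/|b(x)|+a(y)/b(y)\ge0$. Thus $\lambda\ge-a(y)/b(y)$ whenever $b(y)>0$. This bound makes $\lambda$ finite in (ii), and in (i) every ratio defining $\lambda$ is nonnegative. Finally, $a+\lambda b\ge0$ holds where $b<0$ by the definition of $\lambda$, where $b>0$ by the bound, and where $b=0$ by hypothesis. $\square$

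Call a measurable map $N:\mathcal Z\to\mathbb N$ with finitely many values a *finite rule*.

**Lemma A.2** (Finite Choice). *Let $\mathbb P$ be a distribution and let $g_1,g_2,\dots$ each be bounded and measurable. If $\mathbb E_{\mathbb P}[g_{N(z)}(z)]\ge r$ for every finite rule $N$, then $\mathbb E_{\mathbb P}[\inf_n g_n]\ge r$.*

*Proof.* Taking $N(z)$ to be the first index that minimizes $g_1(z),\dots,g_k(z)$ gives $\mathbb E_{\mathbb P}[\min_{n\le k}g_n]\ge r$. Let $k\to\infty$ and use monotone convergence. $\square$

**Step 1: The Transport Layer.** Fix $\theta$ and drop it from the notation. Let $(z_n)$ be a dense sequence in $\mathcal Z$. By continuity,

$$-\psi_\lambda(z)=\inf_n\{\lambda c(z_n,z)-f(z_n)\},\tag{3}$$

so $\psi_\lambda$ is bounded and measurable. We claim that for every distribution $\mathbb P$,

$$u\triangleq\sup_{W_c(\mathbb Q,\mathbb P)\le\rho}\mathbb E_{\mathbb Q}[f]=\min_{\lambda\ge0}\{\lambda\rho+\mathbb E_{\mathbb P}[\psi_\lambda]\}.\tag{4}$$

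For "$\le$", integrate $f(z')\le\psi_\lambda(z)+\lambda c(z',z)$ against $\pi\in\Pi(\mathbb Q,\mathbb P)$ and take the infimum over $\pi$.

For "$\ge$", let $K$ be the set of laws $\pi$ of pairs $(z',z)$ with $z\sim\mathbb P$, and put

$$a(\pi)=u-\mathbb E_\pi[f(z')],\qquad b(\pi)=\mathbb E_\pi[c(z',z)]-\rho.$$

By the definition of $u$, we have $a\ge0$ wherever $b\le0$. The law of $(z,z)$ has $b=-\rho<0$. Lemma A.1(i) therefore gives $\lambda\ge0$ such that

$$\mathbb E_\pi[\lambda c(z',z)-f(z')]\ge\lambda\rho-u\qquad\text{for all }\pi\in K.$$

This applies to the law of $(z_{N(z)},z)$ for every finite rule $N$. Lemma A.2 and (3) yield $-\mathbb E_{\mathbb P}[\psi_\lambda]\ge\lambda\rho-u$, which proves (4).

**Step 2: The Divergence Layer.** Let $h$ be bounded and measurable, and let $v$ be the infimum of $\mathbb E_{\mathbb Q}[h]$ over distributions with $D(\mathbb Q)\le\epsilon$. We claim that

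$$v=\sup_{(\eta,\mu)\in\Lambda_{\phi,h}}J(\eta,\mu),\qquad J(\eta,\mu)\triangleq\mu-\eta\epsilon-\eta\,\mathbb E_{\mathbb P_0}\!\left[\phi^*\!\left(\frac{\mu-h}{\eta}\right)\right].\tag{5}$$

Let $\mathcal M$ be the convex set of finite nonnegative measures with $D<\infty$. For $\mathbb Q\in\mathcal M$, define

$$\begin{aligned}\mathcal L(\mathbb Q;\eta,\mu)&\triangleq\int h\,d\mathbb Q+\eta\,(D(\mathbb Q)-\epsilon)+\mu\,(1-\mathbb Q(\mathcal Z))\\&=\mu-\eta\epsilon+\mathbb E_{\mathbb P_0}[(h-\mu)L+\eta\phi(L)]+\int(h-\mu+\eta\kappa)\,d\mathbb Q^\perp.\end{aligned}\tag{6}$$

For $\eta>0$, the definition of $\phi^*$ gives

$$J(\eta,\mu)=\mu-\eta\epsilon+\mathbb E_{\mathbb P_0}\Big[\inf_{t\in T}\{(h-\mu)t+\eta\phi(t)\}\Big].\tag{7}$$

*Weak duality.* Let $(\eta,\mu)\in\Lambda_{\phi,h}$. If $\eta=0$, then $J=\mu\le\inf h\le v$. If $\eta>0$, the last integral in (6) is nonnegative, so $J\le\mathcal L(\mathbb Q;\eta,\mu)\le\mathbb E_{\mathbb Q}[h]$ for every distribution with $D(\mathbb Q)\le\epsilon$. Again $J\le v$.

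*Multipliers.* We next find $\eta_0\ge0$ and $\mu_0\in\mathbb R$ such that

$$\mathcal L(\mathbb Q;\eta_0,\mu_0)\ge v\qquad\text{for all }\mathbb Q\in\mathcal M.\tag{8}$$

Suppose that $T$ has points on both sides of $1$. Apply Lemma A.1(i) to the distributions in $\mathcal M$, with $a=\mathbb E_{\mathbb Q}[h]-v$ and $b=D(\mathbb Q)-\epsilon$. Since $b(\mathbb P_0)=-\epsilon<0$, we get $\eta_0\ge0$ with $\mathcal L(\mathbb Q;\eta_0,0)\ge v$ whenever $\mathbb Q(\mathcal Z)=1$. Now apply Lemma A.1(ii) to all of $\mathcal M$, with $a=\mathcal L(\mathbb Q;\eta_0,0)-v$ and $b=1-\mathbb Q(\mathcal Z)$. This $b$ takes both signs on the measures $t\,\mathbb P_0$ with $t\in T$, so we obtain (8).

Otherwise, take $\eta_0=0$. If $T\subseteq[1,\infty)$, then $\mathbb Q\ge\mathbb P_0$ throughout $\mathcal M$, and we take $\mu_0=\inf h$. If $T\subseteq[0,1]$, then $\kappa=\infty$ and $\mathbb Q\le\mathbb P_0$ throughout $\mathcal M$, and we take $\mu_0=\sup h$. In both cases (8) holds, because

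$$\mathcal L(\mathbb Q;0,\mu_0)=\mathbb E_{\mathbb P_0}[h]+\int(h-\mu_0)\,d(\mathbb Q-\mathbb P_0)\ge\mathbb E_{\mathbb P_0}[h]\ge v.$$

To use (7) we need $\eta>0$. Fix $\tau>0$ and set $(\eta,\mu)=(\eta_0+\tau,\ \mu_0+\tau\alpha)$. By (8) and (F2),

$$\mathcal L(\mathbb Q;\eta,\mu)\ge v-C\tau\quad\text{for all }\mathbb Q\in\mathcal M,\qquad C\triangleq\beta+\epsilon-\alpha.\tag{9}$$

*Testing on point masses.* We show that $(\eta,\mu)\in\Lambda_{\phi,h}$. This is automatic if $\kappa=\infty$, so let $\kappa<\infty$. For $z\in\mathcal Z$ and $s>0$, put $p=\mathbb P_0(\{z\})$. The divergence of $\mathbb P_0+s\delta_z$ equals $\kappa s$ if $p=0$. If $p>0$, it equals $p\,\phi(1+s/p)$, which is at most $\kappa s$ by (F1). Hence (9) gives

$$v-C\tau\le\mathbb E_{\mathbb P_0}[h]-\eta\epsilon+s\,(h(z)-\mu+\eta\kappa).$$

Letting $s\to\infty$ shows that $h(z)-\mu+\eta\kappa\ge0$.

*Testing on finite-valued densities.* Let $(t_n)$ list the rationals in $T$, with repetitions allowed. Apply (9) to $\mathbb Q=L\,\mathbb P_0$, where $L(z)=t_{N(z)}$ for an arbitrary finite rule $N$. Lemma A.2 with $g_n=(h-\mu)t_n+\eta\phi(t_n)$ gives

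$$\mu-\eta\epsilon+\mathbb E_{\mathbb P_0}\big[\inf_n g_n\big]\ge v-C\tau.$$

By (F3) and (7), the left side is $J(\eta,\mu)$. Letting $\tau\downarrow0$ proves (5).

**Step 3: Combining the Layers.** Insert (4), with $\mathbb P=\mathbb P_D$, into (1). Since infima commute,

$$V_\phi(\mathbb P_0;\rho,\epsilon)=\inf_{\theta\in\Theta,\,\lambda\ge0}\Big\{\lambda\rho+\inf_{\mathbb P_D:\,D(\mathbb P_D)\le\epsilon}\mathbb E_{\mathbb P_D}[\psi_{\theta,\lambda}]\Big\}.$$

Applying (5) with $h=\psi_{\theta,\lambda}$ gives (2). $\blacksquare$
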